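# The Price of Recursion in Identifying the Linear Part of Hammerstein Systems at Low Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, how accurately the linear part of a Hammerstein system can be identified from $n$ observations by a recursive algorithm with $S$ bits of state, $\log^3n\le S\le n$. The linear part is a minimum-phase moving average and the input is iid uniform. The unknown nonlinearity is Hölder of order $\beta\le1$, and its output is correlated with its input. The noise level may be anything in $[0,1]$, and the noise is Gaussian in the lower bound. Without noise, the best error is $n^{-1/2}S^{-\beta}$ for $\beta\le1/2$ and $(nS)^{-\beta}$ for $\beta\ge1/2$. Thus for $\beta\le1/2$ no algorithm with polylogarithmic memory improves the exponent $1/2$ of stochastic approximation, although algorithms with more memory do. The resulting exponents are pathwise optimal for almost every system drawn from one fixed distribution.**

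***Index Terms*—Hammerstein system, lower bound, memory constraint, nonparametric nonlinearity, pathwise rate, recursive estimate.**

## I. Introduction

Consider the single-input–single-output Hammerstein system

$$z_{k+1}=\sum_{j=0}^r d_jv_{k-j}+\xi_{k+1},\qquad d_0=1,\qquad v_k=f(u_k),\tag{1}$$

with input $u_k$, observation $z_k$ and noise $\xi_k$. We take $r\ge1$ and $v_k=0$ for $k\le0$. The function $f$ and the vector $d=(d_1,\dots,d_r)$ are unknown.

Chen [1], following Greblicki [2], estimates $d$ by recursively averaging the products $u_kz_{k+1+j}$, and proves convergence with probability one. He points out that his estimates, being of stochastic approximation type, cannot be expected to converge faster than $k^{-1/2}$. Correlation methods are treated at length in [3], and almost sure rates for more general linear parts are obtained in [4]. These works analyze particular algorithms.

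Under Gaussian noise of fixed positive variance, no estimate beats $k^{-1/2}$, even if $f$ is known. But the correlation estimates have an error of this order without any noise, because $f(u_k)$ itself acts as a disturbance. This disturbance is a function of the observed input, so an algorithm that learned $f$ could remove it. A recursion with a few registers has no room to store $f$. We ask whether it can remove the disturbance in some other way.

Inference with limited memory is surveyed in [5]. Lower bounds are known for accurate linear regression [6], [7] and for one-pass estimation of a whole regression function [8]. There the object to be estimated is itself of high dimension, whereas $d$ consists of $r$ numbers. Closer to our problem are the testing results of [9] and [10], where memory limits the detection of repeated inputs in a finite alphabet. Here near repetitions matter at all scales at once. We know of no earlier memory lower bound for the linear part of (1).

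We show that, under conditions A1)–A4) below, the best error with $n$ observations, $S$ bits and noise level $\sigma$ is, up to powers of $\log n$,

$$\varepsilon=\varepsilon(n,S,\sigma)\triangleq\min_{1/(nS)\le h\le 1/S}\left(\frac{\sigma^2+h^{2\beta}}{nSh}\right)^{1/2}.\tag{2}$$

Here $\beta\le1$ is the Hölder exponent of $f$, and $\log^3n\le S\le n$. Explicitly,

$$\varepsilon\asymp\begin{cases}\dfrac{\sigma+S^{-\beta}}{\sqrt n},&0<\beta\le\frac12,\\[2ex]\dfrac{\sigma}{\sqrt n}+\dfrac{\sigma^{1-1/(2\beta)}}{\sqrt{nS}}+(nS)^{-\beta},&\frac12<\beta\le1.\end{cases}\tag{3}$$

The main contribution is the lower bound, which allows arbitrary nonlinear and time-varying updates. Its proof splits the score of $d_1$ into one term for each scale of $f$. Each term can be seen only by comparing observations whose inputs are close at that scale, and memory limits such comparisons.

The matching algorithm combines the correlations of [1] with two known devices: iterated prefiltering [11] and differencing of neighboring observations [12]. Its gain over $n^{-1/2}$ is akin to that of control variates in randomized integration [13].

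Section II gives the conditions and algorithms. Section III proves the lower bound. Section IV proves the upper bound and the pathwise rates. Examples and concluding remarks follow in Sections V and VI.

## II. Estimation Algorithms

Fix $\beta\in(0,1]$, and write $D(q)=\sum_{j=0}^rd_jq^j$ and $\rho=Eu_1f(u_1)$. We use the following conditions.

A1) The inputs are iid and uniform on $[-1,1)$.

A2) $d\in\mathcal D$, where $\mathcal D\subset\mathbb R^r$ is a closed ball of positive radius on which $D(q)\ne0$ for all $|q|\le1$.

A3) $f\in\mathcal F_\beta$, which means that $|f|\le1$, $|f(u)-f(u')|\le|u-u'|^\beta$ and $|\rho|\ge1/100$.

A4) The $\xi_k$ are mutually independent and independent of the inputs, and $E\xi_k^2\le\sigma^2$ with $0\le\sigma\le1$.

The condition $\rho\neq0$ is also needed in [1]. An *$S$-bit algorithm* is a recursion

$$W_k=\Phi_k\big(W_{k-1};\,(u_j,z_{j+1})_{k-r\le j\le k}\big),\qquad \hat d_n=\Psi_n(W_n),\tag{4}$$

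where $W_0$ is fixed and each $W_k$ takes at most $2^S$ values. The maps are arbitrary measurable functions. They may depend on $n,\beta,\sigma,\mathcal D$ and on an independent random seed.

*Remark 1:* The clock and the last $r+1$ data pairs are free in (4). With registers of $O(\log n)$ bits, the algorithms of [1] have this form with $S=O(\log n)$. So does any other recursion of fixed dimension. Precision has to be counted, since one exact real number can encode all the data.

Throughout, $\lambda=\log n$, $\lambda^3\le S\le n$, and $n$ is large. Constants $C$ depend only on $\beta$ and $\mathcal D$. Write $1/D(q)=\sum_{j\ge0}w_j(d)q^j$. By A2), $|w_j(d)|\le C\gamma^j$ on $\mathcal D$ for some $\gamma<1$. Fix an integer $\ell\asymp\lambda$ with $\ell\ge2r$ and $\gamma^\ell\le n^{-5}$.

We now define the algorithm that attains (2). Let $h$ be a minimizer in (2), put

$$L=\lfloor S/\lambda^3\rfloor,\qquad m=\max\{L,\lceil1/(h\lambda^6)\rceil\},$$

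and divide $[-1,1)$ into $m$ equal cells.

On the first half of the data, compute the average $\tilde\rho$ of $u_kz_{k+1}$. Divide the second half into $\lceil2\lambda\rceil$ stages. Each stage consists of $N\asymp n/\lambda^2$ disjoint *records* of $\ell+r+1$ consecutive times.

A stage starts from an estimate $\tilde d\in\mathcal D$, initially the center of $\mathcal D$. From the record ending at time $k$ it forms

$$U=u_k,\qquad\varphi=(u_{k-1},\dots,u_{k-r})^T,\qquad Y=\sum_{j=0}^{\ell}w_j(\tilde d)z_{k+1-j}.$$

Let $T=\min\{m,\lfloor N/2\rfloor\}$. The stage has $R=\lfloor N/(L+T)\rfloor$ rounds. In each round the cell numbers and values $Y_a$ of the first $L$ records are stored, and each of the next $T$ records $t$ is compared with them. The stage accumulates

$$\hat c=\frac m{RLT}\sum_tH_t,\qquad H_t=\sum_aI_{[U_a,U_t\text{ in the same cell}]}\,\varphi_t(Y_t-Y_a),\tag{5}$$

where $a$ runs over the stored records of the round containing $t$. It ends with the update

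$$\tilde d^{\,+}=\operatorname{proj}_{\mathcal D}\big(\tilde d+\Lambda\hat c/\tilde\rho\big).\tag{6}$$

Here $\Lambda$ is the lower triangular Toeplitz matrix with first column $(1,\tilde d_1,\dots,\tilde d_{r-1})^T$. The last update is $\hat d_n$.

All stored numbers are rounded to multiples of $n^{-10}$, with $\tilde d$ rounded to a point of $\mathcal D$, and are kept in registers of $C\lambda$ bits. If a register overflows or $\tilde\rho=0$, the output is arbitrary.

## III. Lower Bound for All Recursive Estimates of $d$

*Theorem 1:* There is a probability measure $\Pi$ on $\mathcal D\times\mathcal F_\beta$, depending only on $\beta$ and $\mathcal D$, with the following property. Let $\log^3n\le S_n\le n$ and $0\le\sigma_n\le1$. Draw $(d,f)$ from $\Pi$, and let A1) and A4) hold with iid $\mathcal N(0,\sigma_n^2)$ noise. Then for every sequence of $S_n$-bit algorithms,

$$P\big(\|\hat d_n-d\|\le\varepsilon(n,S_n,\sigma_n)/\log^7n\big)\underset{n\to\infty}{\longrightarrow}0.\tag{7}$$

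*Remark 2:* The noise-free case is included. Algorithms with fewer bits are covered by taking $S_n=\log^3n$. Since $\Pi$ does not depend on $n$, the theorem will give a pathwise bound for fixed systems as well as a minimax bound.

We first construct $\Pi$. Let $\psi(x)=\cos(\pi x/2)$ for $|x|\le1$, and $\psi(x)=0$ otherwise. Put $M_i=2^i$ and $a_i=M_i^{-\beta}i^{-2}$. Let $\theta_{i,j}$, $0\le j<M_i$, be independent standard normal variables, extended by $\theta_{i,j+M_i}=-\theta_{i,j}$. Define

$$g_i(u)=\sum_{j\in\mathbb Z}\theta_{i,j}\psi(M_iu-j),\qquad f(u)=\frac{\sin\pi u}{16}+\sum_{i\ge i_0}a_ig_i(u).\tag{8}$$

Each $g_i(u)$ is standard normal and involves two adjacent coefficients. Two points at distance at least $2/M_i$ on the circle $\mathbb R/\mathbb Z$ share no coefficient of level $i$ or higher.

The supremum and the Hölder seminorm of the series in (8) are at most $4\sum_{i\ge i_0}i^{-2}\max_j|\theta_{i,j}|$, whose mean is $O(i_0^{-1/2})$. Fix $i_0$ so that this bound is at most $1/100$ with probability at least $1/2$. The sine contributes $1/(16\pi)$ to $\rho$, so $f\in\mathcal F_\beta$ on that event.

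Under $\Pi$, let $d$ be uniform on $\mathcal D$ and, independently, let $f$ be given by (8) conditioned on $f\in\mathcal F_\beta$. The conditioning at most doubles probabilities, so we prove (7) without it. All bounds below are uniform over algorithms, so we may also fix the seed.

Put $x_k=u_k\bmod1\in[0,1)$ and $s_k=\operatorname{sign}u_k$. These variables are independent and uniform. Since $f(u-1)=-f(u)$, we have $v_k=s_kf(x_k)$.

The proof uses three lemmas. The first is a standard entropy bound; see [14] for the use of such bounds with Fisher information.

*Lemma 1:* Let $Z$ be a random vector, and let $W$ take at most $e^s$ values. Their joint law is arbitrary.

i) If $Ee^{a^TZ}\le e^{K^2\|a\|^2/2}$ for all $a$, then $E\|E(Z|W)\|^2\le2K^2s$.

ii) If $Z$ is standard normal and $0\preceq A_w\preceq K^2I$ for each $w$, then $EZ^TA_WZ\le2E\operatorname{tr}A_W+4K^2s$.

*Proof:* By Jensen's inequality, for any function $G$,

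$$E(G(Z)|W=w)\le\log Ee^{G(Z)}-\log P(W=w).$$

For i), take $G(Z)=K^{-2}Z^TE(Z|W=w)$. For ii), take $G(Z)=Z^TA_wZ/(4K^2)$, for which $\log Ee^{G(Z)}\le\operatorname{tr}A_w/(2K^2)$. Then average over $w$. □

Next we replace one very fine level of $f$ by white noise. Let $i_*$ be the least index with $M_{i_*}\ge nS\lambda$, and put $F=f-a_{i_*}g_{i_*}$. Let $\mathbf D$ be the $n\times n$ lower triangular matrix of the filter $D$. Fix $\kappa_0>0$ such that $\kappa_0\|\mathbf D\|^2\le1/2$ for all $n$ and all $d\in\mathcal D$. The *auxiliary system* is

$$y_k=F(x_k)+b\zeta_k,\qquad z=\mathbf D(s_ky_k)_{k\le n}+\xi',\qquad b^2=a_{i_*}^2+\kappa_0\sigma^2.\tag{9}$$

Here $z=(z_2,\dots,z_{n+1})^T$, the $\zeta_k$ are iid standard normal, and $\xi'\sim\mathcal N(0,\sigma^2(I-\kappa_0\mathbf D\mathbf D^T))$. The families $\theta,u,\zeta,\xi'$ are independent.

Let $P_d$ and $Q_d$ be the laws of $W_n$ under (1) and (9), respectively, both averaged over $\theta$. The next proof adapts the entropy argument of [10].

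*Lemma 2:* The total variation distance between $P_d$ and $Q_d$ is at most $C\lambda^{-1/2}$.

*Proof:* Write $M=M_{i_*}$ and $v_k=s_k(F(x_k)+a_{i_*}G_k)$, where $G_k=g_{i_*}(x_k)$. The noise $\xi$ has the law of $\sqrt{\kappa_0}\,\sigma\mathbf D\zeta'+\xi'$ with $\zeta'$ standard normal and independent of $\xi'$. Hence replacing all $G_k$ by fresh standard normal variables gives the law $Q_d$. We compare the two choices of $G_k$ with $F$ and $\xi$ fixed.

First replace $G_k$ by a fresh variable only when $x_k$ is within $2/M$ of one of its $2r$ predecessors. This changes the law by at most $8rn/M$.

In the modified process let $\Xi_k=(W_k,(u_j,G_j)_{k-2r<j\le k})$. It is a function of $(\Xi_{k-1},u_k,G_k)$. Let $\Delta_k$ be the relative entropy of its law with respect to its law in the process with all $G_k$ fresh.

Let $\mathcal H$ be generated by the $2r$ pairs in $\Xi_{k-1}$ and the coefficients of level $i_*$ used at their inputs. Given $\mathcal H$, the other coefficients of this level remain independent standard normal. So $G_k$ is standard normal given $(\mathcal H,u_k)$. The chain rule, data processing and convexity give

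$$\Delta_k\le\Delta_{k-1}+I(G_k;W_{k-1}\mid\mathcal H,u_k),$$

where $I(\cdot\,;\cdot)$ denotes mutual information.

If $G_k$ is not fresh, it is determined by $u_k$ and a pair of adjacent coefficients not revealed by $\mathcal H$. Each pair is selected with probability at most $1/M$, independently of the past. The pairs form two families of disjoint pairs. Within each family, their mutual informations with $W_{k-1}$ sum to at most $S$. Hence $\Delta_n\le2nS/M\le2/\lambda$, and Pinsker's inequality completes the proof. □

Until the last step of the proof of Theorem 1, expectations refer to (9). Let $\bar y_k$ be $y_k$ clipped to $[-\lambda,\lambda]$, and define

$$c_k=s_k\sum_{j=1}^{\ell}w_{j-1}(d)\,s_{k-j}\bar y_{k-j}.$$

Variables with nonpositive time index are omitted, here and below. We have $|c_k|\le K\triangleq C\lambda$.

Let $\mathcal G$ be generated by $\theta$, $\xi'$ and all $(x_k,\zeta_k)$, that is, by everything except the signs. Given $\mathcal G$ and the earlier signs, $c_k$ is symmetric. Therefore

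$$E\Big(\exp\sum_{k>t}\alpha_kc_k\,\Big|\,\mathcal G,s_1,\dots,s_t\Big)\le\exp\Big(\frac{K^2}2\sum_{k>t}\alpha_k^2\Big)\tag{10}$$

for all real $\alpha_k$, and the $c_k$ are conditionally uncorrelated.

Suppose now that $\sigma\le S^{-\beta}$. Let $i_1$ and $i_2$ be the largest indices with $M_{i_1}\le S$ and $M_{i_2}\le\min\{nS,\sigma^{-1/\beta}\}$. Then $i_0\le i_1\le i_2<i_*$. Put

$$G_{i,k}=g_i(x_k)/a_i\quad(i_1\le i\le i_2),\qquad G_{i_2+1,k}=\zeta_k/b.$$

Given the inputs, each of these variables has covariance one with $y_k$. Their differences are therefore independent of $y_k$. Let $\nu_i$ be the standard deviation of $G_{i+1,k}-G_{i,k}$.

*Lemma 3:* Let $i_1\le i\le i_2$, $M=M_i$ and $\eta_k=(G_{i+1,k}-G_{i,k})/\nu_i$. If $\chi$ is the indicator of an event determined by $W_n$, then

$$\Big|E\chi\sum_{k=1}^nc_k\eta_k\Big|\le C\lambda^2\sqrt{nS/M}.\tag{11}$$

*Proof:* Put $\omega_k=(x_k,s_k,\zeta_k)$ and

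$$\mathcal A_k=\sigma(\theta,\xi',\omega_1,\dots,\omega_k),\qquad\mathcal M_k=\sigma(\theta,\xi',W_k,\omega_{k-\ell+1},\dots,\omega_k).$$

By (4), the martingale $V_k=E(\chi|\mathcal A_k)$ is $\mathcal M_k$-measurable. Its mean square increments over disjoint intervals sum to at most one. Let $X_k=(W_k,s_{k-\ell+1},\dots,s_k)$. It takes at most $4^S$ values, and $\mathcal M_k\subset\mathcal G\vee\sigma(X_k)$.

Let $\tau=M/16$, so that $\tau\ge\ell$. Split $\{1,\dots,n\}$ into $\lceil n/\tau\rceil$ blocks of length at most $\tau$. For a block $B=(t_0,t_1]$, put $B^+=(t_0-\ell,t_1]\cap[1,n]$.

Call two points *neighbors* if their distance on the circle is less than $2/M$. For a uniform point and a fixed one this has probability $\mu=4/M$. For $k\le t$ in $B$, let $I_{k,t}$ indicate that $x_k$ has no neighbor $x_j$ with $j\in B^+$, $j\le t$, $j\ne k$. Put $I_k=I_{k,t_1}$ and

$$p_B=EI_k=(1-\mu)^{|B^+|-1}\ge1/2.$$

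Then

$$\sum_{k\in B}c_k\eta_k=\frac{U_B-R_B}{p_B},\qquad U_B=\sum_{k\in B}c_k\eta_kI_k,\qquad R_B=\sum_{k\in B}c_k\eta_k(I_k-p_B).\tag{12}$$

*Step 1: the terms $U_B$.* Let $\mathcal Y=\sigma(\xi',(x_j,y_j)_{j\in B^+})$. If $I_k=1$, the Gaussian variables entering $\eta_k$ enter no other $y_j$ or $\eta_j$ with $j\in B^+$. Also, $\eta_k$ is uncorrelated with $y_k$. So, given $\mathcal Y$, the $\eta_k$ with $I_k=1$ are independent standard normal.

If $n\le\tau$, there is only one block. Then $\chi$ and all $c_k$ are determined by $\mathcal Y$ and the signs, and $E\chi U_B=0$.

Let $n>\tau$. Since $E(U_B|\mathcal A_{t_0})=0$,

$$E\chi U_B=E(V_{t_1}-V_{t_0})U_B=E\big[(V_{t_1}-V_{t_0})\,\eta^T\bar c\big],\tag{13}$$

where $\eta=(\eta_k)_{k\in B}$ and $\bar c_k=I_kE(c_k|\mathcal G,X_{t_0},X_{t_1})$.

The signs in $B$ are independent of $(\mathcal G,X_{t_0})$. Together with $\mathcal Y$ and $X_{t_0}$, they determine $(c_k)_{k\in B}$ and $X_{t_1}$. Hence the matrix

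$$A=E(\bar c\,\bar c^{\,T}|\mathcal G,X_{t_0})$$

depends only on $\mathcal Y$ and $X_{t_0}$. It is supported on the indices with $I_k=1$.

Jensen's inequality and the orthogonality of the $c_k$ give $A\preceq K^2I$. Lemma 1 i) and (10) give $\operatorname{tr}A\le CK^2S$. We apply Lemma 1 ii) conditionally on $\mathcal Y$, with $W=X_{t_0}$, and obtain

$$E(\eta^T\bar c)^2=E\eta^TA\eta\le CK^2S.$$

There are at most $32n/M$ blocks. By (13) and the Cauchy–Schwarz inequality,

$$\sum_B|E\chi U_B|\le CK\sqrt{nS/M}.\tag{14}$$

*Step 2: the terms $R_B$.* The process

$$\sum_{t_0<k\le t}c_k\eta_k\big((1-\mu)^{t_1-t}I_{k,t}-p_B\big),\qquad t_0\le t\le t_1,$$

goes from $0$ to $R_B$. Its increment at time $t$ is $(1-\mu)^{t_1-t}(\delta_t^{(1)}-\delta_t^{(2)})$, where

$$\delta_t^{(1)}=c_t\eta_t\big(O_t(x_t)-o_t\big),\qquad\delta_t^{(2)}=\sum_{t_0<k<t}c_k\eta_kI_{k,t-1}\big(I_{[x_t,x_k\text{ neighbors}]}-\mu\big).$$

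Here $O_t(x)$ indicates that $x$ has no neighbor $x_j$ with $j\in B^+$, $j<t$, and $o_t=EO_t(x)$.

Both terms have mean zero given $\mathcal A_{t-1}$, the first because of $s_t$ and the second because of $x_t$. Thus, for $p=1,2$,

$$E\chi\delta_t^{(p)}=E\big[(V_t-V_{t-1})\,E(\delta_t^{(p)}|\mathcal M_{t-1},\omega_t)\big].\tag{15}$$

We claim that

$$E\big[E(\delta_t^{(p)}|\mathcal M_{t-1},\omega_t)\big]^2\le C\lambda^4S/M.\tag{16}$$

Consider $p=1$. Define $O_t'(x)$ like $O_t(x)$, but using only the indices $j<t-\ell$. Then $E(O_t'(x)-O_t(x))^2\le\ell\mu\le4S/M$.

For fixed $x$, the points $x+4j/M$, $0\le j<M/4$, have disjoint sets of neighbors. The values of $O_t'$ at these points are thus indicators of empty bins when balls are thrown independently. Such indicators are negatively associated [15]. In particular, for coefficients of one sign, their joint moment generating function is at most the product of the individual ones.

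Split the coefficients by sign, and use the Cauchy–Schwarz inequality and Hoeffding's lemma. This shows that the centered vector of indicators satisfies the hypothesis of Lemma 1 i) with constant $1$. The vector is independent of all the generators of $\mathcal M_{t-1}$ other than $W_{t-1}$. We apply the lemma conditionally on those generators and integrate over $x\in[0,4/M)$. Together with the bound on $O_t'-O_t$, this gives

$$E\int_0^1\big(E(O_t(x)|\mathcal M_{t-1})-o_t\big)^2dx\le CS/M.$$

The factor $c_t\eta_t$ is determined by $\mathcal M_{t-1}$ and $\omega_t$. It is at most $K\lambda$ in absolute value unless $|\eta_t|>\lambda$. The latter event contributes at most $1/n\le S/M$ to (16). This proves (16) for $p=1$.

Consider $p=2$. By Jensen's inequality we may condition on the larger field $\mathcal G\vee\sigma(X_{t-1},s_t)$. This replaces each $c_k$ in $\delta_t^{(2)}$ by $c_k'=E(c_k|\mathcal G,X_{t-1})$, which is $\mathcal A_{t-1}$-measurable. By Lemma 1 i),

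$$E\Big(\sum_k(c_k')^2\Big|\mathcal G\Big)\le CK^2S.$$

The points $x_k$ with $I_{k,t-1}=1$ are at least $2/M$ apart, so $x_t$ is a neighbor of at most two of them. Taking the variance over $x_t$, we bound the left side of (16) by

$$2\mu\,E\sum_k(c_k')^2\eta_k^2\le C\mu K^2S\,E\max_{k\le n}\eta_k^2\le C\lambda^3S/M.$$

This proves (16) for $p=2$.

Summing (15) over $t\le n$ by the Cauchy–Schwarz inequality gives $\sum_B|E\chi R_B|\le C\lambda^2\sqrt{nS/M}$. With (12) and (14), this yields (11). □

*Proof of Theorem 1:* Let $\chi$ be the indicator of $\{W_n\in\mathcal E\}$ for a set of states $\mathcal E$. We show that

$$|\partial Q_d(\mathcal E)/\partial d_1|\le C\lambda^6/\varepsilon.\tag{17}$$

The derivative is the expectation of $\chi$ times the score of $(\theta,u,\xi',z)$.

The score of $\xi'$ is absent when $\sigma=0$. Otherwise its variance is $\frac12\operatorname{tr}(\Sigma^{-1}\partial\Sigma/\partial d_1)^2\le Cn$, where $\Sigma=I-\kappa_0\mathbf D\mathbf D^T$. Since $\varepsilon^2\le2/n$, it contributes at most $C/\varepsilon$.

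Since $\det\mathbf D=1$, the density of $z$ given $(\theta,u,\xi')$ is $(2\pi b^2)^{-n/2}\exp(-\sum_k\zeta_k^2/2)$, with

$$\zeta_k=b^{-1}\big(s_k[\mathbf D^{-1}(z-\xi')]_k-F(x_k)\big).$$

Its score is

$$b^{-1}\sum_k\zeta_ks_k\sum_{j\ge1}w_{j-1}(d)s_{k-j}y_{k-j}.$$

We have $b\ge n^{-3}$ and $\gamma^\ell\le n^{-5}$, and the $y_k$ have uniformly Gaussian tails. So this score differs from $b^{-1}\sum_kc_k\zeta_k$ by at most $1$ in $L^1$. It remains to bound $b^{-1}|E\chi\sum_kc_k\zeta_k|$.

If $\sigma>S^{-\beta}$, orthogonality gives the bound $K\sqrt n/b\le C\lambda\sqrt n/\sigma$. Taking $h=1/S$ in (2) gives $\varepsilon^2\le2\sigma^2/n$, and (17) follows.

If $\sigma\le S^{-\beta}$, we use the telescoping sum

$$\zeta_k/b=G_{i_1,k}+\sum_{i=i_1}^{i_2}(G_{i+1,k}-G_{i,k}).$$

By orthogonality the first term contributes at most $K\sqrt n/a_{i_1}\le C\lambda^3S^\beta\sqrt n$. This is at most $C\lambda^3/\varepsilon$, because $\varepsilon^2\le2S^{-2\beta}/n$.

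For the other terms, note that $M_{i_2}^{-\beta}\le2\max\{(nS)^{-\beta},\sigma\}\le C\lambda^3b$. Hence $\nu_i\le C\lambda^3M_i^\beta$ for all $i_1\le i\le i_2$. By Lemma 3, the $i$th term contributes at most

$$C\lambda^5\sqrt{nS}\,M_i^{\beta-1/2}.$$

Take $h=\min\{1/M_i,1/S\}$ in (2), and use $\sigma\le M_i^{-\beta}$. This gives $\varepsilon^2\le4M_i^{1-2\beta}/(nS)$. Each term thus contributes at most $C\lambda^5/\varepsilon$. There are at most $C\lambda$ terms, so (17) holds.

We now return to system (1). Let $\delta=\varepsilon/\lambda^7$ and $p(d)=P_d(\|\hat d_n-d\|\le\delta)$. Fix an integer $J$, and put $d^{(j)}=d+(3j\delta,0,\dots,0)$ for $0\le j<J$.

Suppose that all these points lie in $\mathcal D$. By (17) and Lemma 2, the laws $P_{d^{(j)}}$ are within $o(1)$ of $P_d$ in total variation, uniformly in $d$. The events $\|\hat d_n-d^{(j)}\|\le\delta$ are disjoint. Therefore

$$\sum_{j<J}p(d^{(j)})\le1+o(1).$$

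Integrate over such $d$. The parts of $\mathcal D$ left out have volume $O(J\delta)\to0$, so the average of $p$ over $\mathcal D$ is at most $1/J+o(1)$. Since $J$ is arbitrary, (7) follows. □

## IV. Attainment of the Bound and Pathwise Rates

*Theorem 2:* Assume A1)–A4), and let $\log^3n\le S\le n$. For large $n$, the algorithm (5)–(6) uses at most $CS/\log^2n$ bits and satisfies

$$P\big(\|\hat d_n-d\|>\varepsilon(n,S,\sigma)\log^8n\big)\le C/\log^2n.\tag{18}$$

For the pathwise statement, let $0\le\alpha\le1$. An *on-line algorithm with memory exponent $\alpha$* is a single recursion (4) that runs forever, outputs $\hat d_k=\Psi_k(W_k)$, and uses at most $\max\{k^\alpha,\log^3k\}$ bits at every large time $k$. Put

$$\kappa(\alpha,\beta)=\max\{1/2,\beta\}+\alpha\beta.$$

*Theorem 3:* Assume A1) and $\xi_k\equiv0$.

i) Every on-line algorithm with memory exponent $\alpha$ satisfies, for $\Pi$-almost every system,

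$$\limsup_{k\to\infty}\frac{\log\|\hat d_k-d\|}{\log k}\ge-\kappa(\alpha,\beta)\quad\text{a.s.}$$

ii) There is such an algorithm for which this upper limit is at most $-\kappa(\alpha,\beta)$ a.s., for every system satisfying A2) and A3).

*Proof of Theorem 2:* The state consists of $L$ cell numbers, $L$ values $Y_a$ and a bounded number of other registers. This takes $C\lambda L\le CS/\lambda^2$ bits.

Given the noise, the variables $u_kz_{k+1}-\rho$ are martingale differences. So $|\tilde\rho-\rho|\le1/500$ with probability at least $1-C/n$. Condition on a first half of the data for which this holds. Then $|\tilde\rho|\ge1/125$ and $|\rho/\tilde\rho-1|\le1/4$.

With such a $\tilde\rho$, all stored numbers are polynomially bounded unless some $|\xi_k|$ exceeds $n$. That event has probability at most $1/n$. We may therefore analyze the algorithm with registers that never overflow.

Consider one stage, conditionally on the preceding data, and ignore rounding for the moment. Write

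$$D(q)\sum_{j=0}^\ell w_j(\tilde d)q^j=1+\sum_{j\ge1}e_jq^j,\qquad e=(e_1,\dots,e_r)^T.$$

Up to degree $\ell$, this is the expansion of $D/\tilde D=1+(D-\tilde D)/\tilde D$, where $\tilde D$ corresponds to $\tilde d$. Consequently

$$d-\tilde d=\Lambda e,\qquad\sum_{j\ge1}|e_j|\le C\|d-\tilde d\|+Cn^{-5}.\tag{19}$$

For the record ending at $k$, the value $Y$ equals $f(U)+\sum_{j\ge1}e_jv_{k-j}$ plus a noise term. The noise term is independent of the inputs and has second moment at most $C\sigma^2$. All the inputs involved belong to the record.

Since $Eu_k=0$, the mean of $H_t$ given the noise and all earlier records is $(L/m)\rho e$. Hence $E\hat c=\rho e$, and the $H_t$ are uncorrelated.

Let $I_a$ be the indicator in (5). Then

$$\|H_t\|^2\le r\Big(\sum_aI_a\Big)\sum_aI_a(Y_t-Y_a)^2.$$

Given the noise and the records $a$ and $t$, each other stored record matches $t$ with probability $1/m$. Using $L\le m$, A3) and (19), we get

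$$E\|H_t\|^2\le2r\sum_aEI_a(Y_t-Y_a)^2\le\frac{CL}m\big(\sigma^2+m^{-2\beta}+\|d-\tilde d\|^2\big).$$

The term $n^{-5}$ of (19) has been absorbed by means of $m\le n^2$.

For large $n$ we have $L\le T\le N/2$, so $RT\ge N/4$. It follows that

$$E\|\hat c-\rho e\|^2\le\frac{Cm}{LN}\big(\sigma^2+\lambda^{12}h^{2\beta}+\|d-\tilde d\|^2\big).\tag{20}$$

Since $1\le nSh\le n$,

$$\frac m{LN}\le\frac{C\lambda^2}n+\frac C{\lambda nSh}\le C\min\Big\{\frac1\lambda,\frac{\lambda^2}{nSh}\Big\}.\tag{21}$$

Before projection, the error of the update (6) is

$$\Lambda(\hat c-\rho e)/\tilde\rho+(\rho/\tilde\rho-1)(d-\tilde d).$$

By (20) and (21), its mean square is at most $(1/16+C/\lambda)\|d-\tilde d\|^2+C\lambda^{14}\varepsilon^2$. Projection does not increase the error. Rounding within the stage changes the update by at most $n^{-3}$, while $\varepsilon\ge n^{-2}$ by (2). So, for large $n$,

$$E\|\tilde d^{\,+}-d\|^2\le\tfrac18\|\tilde d-d\|^2+C\lambda^{14}\varepsilon^2.$$

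Since $8^{-2\lambda}\le n^{-4}\le\varepsilon^2$, the final mean square error is at most $C\lambda^{14}\varepsilon^2$. Markov's inequality gives (18). □

*Proof of Theorem 3:* With $S_k=\max\{k^\alpha,\log^3k\}$, formula (3) gives $\varepsilon(k,S_k,0)=k^{-\kappa(\alpha,\beta)+o(1)}$.

By (7), the event that $\|\hat d_k-d\|\le\varepsilon(k,S_k,0)/\log^7k$ for all large $k$ has probability zero. Assertion i) follows by Fubini's theorem.

For ii), run (5)–(6) with $S=S_n$ on each interval $(n,2n]$, $n=2^j$, and always output the last completed estimate. Keeping that estimate takes $O(\log n)$ further bits. The proof of Theorem 2 did not use that the system starts at rest, so (18) holds on each interval. The failure probabilities are $O(j^{-2})$, and the Borel–Cantelli lemma completes the proof. □

## V. Examples

Let $r=1$ and $\mathcal D=[-3/4,-1/4]$, which contains the coefficient $d_1=-1/2$ simulated in [1].

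*Example 1:* Without noise, the optimal pathwise rates over $\mathcal D\times\mathcal F_\beta$ are the following, up to factors $k^{o(1)}$.

| Bits at time $k$ | $\beta=1/4$ | $\beta=1/2$ | $\beta=1$ |
|---|---|---|---|
| $\log^3k$ | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1}$ |
| $\sqrt k$ | $k^{-5/8}$ | $k^{-3/4}$ | $k^{-3/2}$ |
| $k$ | $k^{-3/4}$ | $k^{-1}$ | $k^{-2}$ |

For $1/2\le\beta\le1$, passing from linear to polylogarithmic memory halves the exponent.

*Example 2:* Let the noise be Gaussian with $\sigma=n^{-a}$, where $0<a\le\beta$. If $f$ were known, the error would be of order $\sigma/\sqrt n$. By (3), an algorithm with $n^\alpha$ bits, $0<\alpha\le1$, can reach this order up to logarithms if and only if $\alpha\ge a/\beta$. For $\beta=1$ and $a=1/2$, the best error is about $n^{-1}$ with $\sqrt n$ bits, and about $n^{-3/4}$ with polylogarithmic memory.

## VI. Concluding Remarks

Under A1)–A4), the results show how far the rate $k^{-1/2}$ discussed in [1] can be improved for the linear part.

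i) For $\beta\le1/2$, no recursion with polylogarithmic memory improves its exponent, even without noise.

ii) For $1/2<\beta\le1$ and no noise, such recursions reach the exponent $\beta$ and no more.

iii) Without noise, $k^\alpha$ bits add exactly $\alpha\beta$ to the exponent, for $0<\alpha\le1$.

The powers of the logarithms have not been optimized, and the algorithm uses the values of $\beta$ and $\sigma$. The lower bound relies on A1) and does not apply to inputs designed to repeat values exactly. Smoother nonlinearities and linear parts that are not minimum phase remain to be treated.
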